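\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the spectral equivalence of\\ Sobolev kernel matrices under small shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For translation invariant kernels of finite Sobolev smoothness and points in a bounded set, Wenzel and Iske showed that the kernel matrix remains spectrally equivalent to the original one when all evaluation points undergo a common shift that is small relative to the separation distance.

We give a short, self-contained proof of their theorem, including its refined lower bound. A single weighted estimate for exponential sums, obtained from Plancherel's theorem, is applied at two scales, and H\"older's inequality finishes the argument.

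Integrating over the shift yields their stability bound for the associated convolutional kernels, with a constant that depends on the kernel and the domain. We show that the dependence on the kernel is unavoidable, and that under an interior cone condition the bound holds regardless of the distance of the points to the boundary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The numerical stability of kernel based approximation is governed by the spectrum of the kernel matrix $k(X,X)=(k(x_i,x_j))_{1\le i,j\le n}$, where $k$ is a strictly positive definite kernel and $X=\{x_1,\dots,x_n\}\subset\R^d$ consists of $n\ge2$ distinct points. For translation invariant kernels $k(x,z)=\Phi(x-z)$, Fourier analysis gives classical lower bounds on the smallest eigenvalue \cite{NW91,Sch95,Wen05} in terms of the separation distance
\[
q_X:=\frac12\min_{i\ne j}\|x_i-x_j\|.
\]

Least squares approximation leads to two further matrices \cite{QSW93,SW93}. One is the unsymmetric matrix
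\[
k(X+b,X):=(k(x_i+b,x_j))_{1\le i,j\le n},\qquad b\in\R^d.
\]
The other is the kernel matrix of the convolutional kernel over a domain $\Omega\subset\R^d$,
\begin{equation}
\label{eq:conv}
k^*(x,z):=\int_\Omega k(x,y)k(y,z)\dd y .
\end{equation}
For kernels of finite smoothness $\tau>d/2$ and points in a bounded set, Wenzel and Iske \cite[Theorem 3]{WI25} proved that the quadratic form of $k(X+b,X)$ lies between $3/4$ and $1$ times that of $k(X,X)$ once $\|b\|/q_X$ is small enough. For $\tau>1$ they also gave a refined lower bound. Their proof cuts off high frequencies by a localization estimate going back to \cite[Lemma 3.3]{NWW06}. The refinement needs a second cut at an optimized radius and an Ingham-type inequality \cite[Theorem 3]{WI24}. The classical eigenvalue bound is a further input.

The purpose of this note is to prove both bounds at once without any of these inputs. The difference of the two quadratic forms is an integral of $\sin^2(\omega^\top b/2)$ against a positive measure. We estimate the integral of $|\sin(\omega^\top b/2)|^{2\tau}$ instead. This power matches the decay of $\hat\Phi$, so that one pointwise inequality covers all frequencies. H\"older's inequality then leads back to the square.

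Section~\ref{sec:background} fixes the notation. Section~\ref{sec:unsymm} contains the whole proof of the spectral equivalence. Section~\ref{sec:conv} applies it to convolutional kernels. There the statement of \cite[Theorem 4]{WI25} needs two corrections, as the examples of Section~\ref{sec:examples} show. Section~\ref{sec:outlook} concludes.

\section{Background}
\label{sec:background}

We use the unitary Fourier transform $\hat g(\omega)=(2\pi)^{-d/2}\int g(x)e^{-\ii\omega^\top x}\dd x$. Integrals without a specified domain are over $\R^d$, and $B_r(x)$ is an open Euclidean ball. A kernel $k(x,z)=\Phi(x-z)$, with $\Phi:\R^d\to\R$ continuous and even, has \emph{finite smoothness} $\tau>d/2$ if there are $c_\Phi,C_\Phi>0$ with
\begin{equation}
\label{eq:decay}
c_\Phi(1+\|\omega\|^2)^{-\tau}\le\hat\Phi(\omega)\le C_\Phi(1+\|\omega\|^2)^{-\tau}\qquad(\omega\in\R^d).
\end{equation}
Such kernels are also called Sobolev kernels, and the Mat\'ern kernels are the standard examples.

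With $\alpha\in\R^n$ we associate an exponential sum and a finite positive measure,
\[
S_\alpha(\omega):=\sum_{j=1}^n\alpha_je^{-\ii\omega^\top x_j},\qquad
\mathrm{d}\mu_\alpha:=(2\pi)^{-d/2}\,\hat\Phi\,|S_\alpha|^2\dd\omega .
\]
Fourier inversion gives, for $\alpha,\beta\in\R^n$,
\begin{equation}
\label{eq:inversion}
\langle k(X+b,X)\alpha,\beta\rangle=(2\pi)^{-d/2}\int\hat\Phi(\omega)\,S_\alpha(\omega)\overline{S_\beta(\omega)}\,e^{\ii\omega^\top b}\dd\omega .
\end{equation}
A real square matrix $A$ has the same quadratic form as its symmetric part $A_+:=(A+A^\top)/2$. For $\alpha\neq0$ we abbreviate the Rayleigh quotients of interest by
\[
R:=\frac{\langle k(X,X)\alpha,\alpha\rangle}{\|\alpha\|^2},\qquad
R_b:=\frac{\langle k(X+b,X)_+\alpha,\alpha\rangle}{\|\alpha\|^2},\qquad
R^*:=\frac{\langle k^*(X,X)\alpha,\alpha\rangle}{\|\alpha\|^2}.
\]
Let $\|\alpha\|=1$. Taking real parts in Eq.~\eqref{eq:inversion} shows $R_b=\int\cos(\omega^\top b)\dd\mu_\alpha$, and hence
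\begin{equation}
\label{eq:defect}
R=\mu_\alpha(\R^d),\qquad R-R_b=2\int s_b^2\dd\mu_\alpha,\qquad\text{where } s_b(\omega):=|\sin(\omega^\top b/2)| .
\end{equation}
This identity is also the starting point in \cite{WI25}, which follows \cite[Theorem 3.2]{QSW93}.

\section{Bounds for unsymmetric kernel matrices}
\label{sec:unsymm}

We first prove one estimate for exponential sums and then deduce the spectral equivalence.

\subsection{Preliminary estimate}

\begin{prop}
\label{prop:weight}
Let $\tau>d/2$. There are $c_1,C_1>0$, depending only on $d$ and $\tau$, such that for every set $X\subset\R^d$ of $n\ge2$ distinct points, all $\alpha\in\R^n$ and all $0<h\le q_X$,
\[
c_1h^{2\tau-d}\|\alpha\|^2\le\int(h^{-1}+\|\omega\|)^{-2\tau}\,|S_\alpha(\omega)|^2\dd\omega\le C_1h^{2\tau-d}\|\alpha\|^2 .
\]
\end{prop}

\begin{proof}
Substituting $\omega/h$ for $\omega$ and replacing $X$ by $X/h$, we may assume $h=1\le q_X$. Fix $g\in C_c^\infty(B_1(0))$ with $\|g\|_{L^2}=1$, and put $g_\xi(x):=e^{\ii\xi^\top x}g(x)$ for $\xi\in\R^d$. The translates $g_\xi(\cdot-x_j)$ have disjoint supports, so Plancherel's theorem for $\sum_j\alpha_jg_\xi(\cdot-x_j)$ reads
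\[
\int|\hat g(\omega-\xi)|^2\,|S_\alpha(\omega)|^2\dd\omega=\|\alpha\|^2 .
\]
Multiply by $v(\xi):=(1+\|\xi\|)^{-2\tau}$, which is integrable since $2\tau>d$, and integrate over $\xi$:
\[
\int w\,|S_\alpha|^2\dd\omega=\|v\|_{L^1}\|\alpha\|^2,\qquad\text{where } w(\omega):=\int v(\omega-\eta)\,|\hat g(\eta)|^2\dd\eta .
\]
It remains to compare $w$ with $v$. The triangle inequality gives $v(\eta)\le v(\omega-\eta)/v(\omega)\le1/v(\eta)$, and therefore
\[
0<\int v\,|\hat g|^2\dd\eta\le\frac{w(\omega)}{v(\omega)}\le\int\frac{|\hat g|^2}{v}\dd\eta<\infty ,
\]
where the last integral is finite because $\hat g$ is a Schwartz function.
\end{proof}

We claim no novelty for the estimate itself. It says that a Mat\'ern kernel of length scale $h\le q_X$ has uniformly well conditioned kernel matrices, and statements of this type are familiar from multiscale approximation, see \cite{Wen10} and \cite[Theorem 3.1]{AKMW24}. The proof also draws on known ideas. Removing off-diagonal terms by a compactly supported function is Ingham's method \cite{Ing36}. The comparison of $w$ with $v$ underlies the description of Sobolev norms by the short-time Fourier transform \cite[Section 11.3]{Gro01} as well as covariance tapering \cite{FGN06}.

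\subsection{Spectral equivalence}

The following is \cite[Theorem 3]{WI25}, with the endpoint $\tau=1$ included in the second assertion.\footnote{We follow the version of \cite{WI25} in which the constant may depend on $k$ and the refined bound is stated for $\tau>1$. The first arXiv version omits these two qualifications.}

\begin{theorem}[Main result 1]
\label{th:main}
Let $\Omega\subset\R^d$ be bounded and let $k$ satisfy Eq.~\eqref{eq:decay} with $\tau>d/2$. There is a constant $c=c_{\tau,d,k,\Omega}\in(0,1]$ such that for every set $X\subset\Omega$ of $n\ge2$ distinct points, all $b\in\R^d$ with $0<\|b\|<c\,q_X$ and all $0\ne\alpha\in\R^n$,
\begin{equation}
\label{eq:basic}
\frac34R\le R_b<R .
\end{equation}
If $\tau\ge1$, then also
\begin{equation}
\label{eq:refined}
R-R^{1-1/\tau}q_X^{2-d/\tau}\le R_b<R .
\end{equation}
\end{theorem}

\begin{proof}
Let $\|\alpha\|=1$ and $0<\|b\|\le q_X$. We apply Proposition~\ref{prop:weight} twice.

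First take $h=q_X$. With $D:=1+\operatorname{diam}\Omega$ we have $(1+\|\omega\|^2)^{1/2}\le D\,(q_X^{-1}+\|\omega\|)$, so $\hat\Phi(\omega)\ge c_\Phi D^{-2\tau}(q_X^{-1}+\|\omega\|)^{-2\tau}$. This yields the classical bound
\begin{equation}
\label{eq:mass}
R\ge c_2\,q_X^{2\tau-d},\qquad c_2:=(2\pi)^{-d/2}D^{-2\tau}c_\Phi c_1 .
\end{equation}

Next take $h=\|b\|$. Since $s_b(\omega)\le\min(1,\|b\|\|\omega\|)$, we have $(\|b\|^{-1}+\|\omega\|)\,s_b(\omega)\le2\|\omega\|$, so $\hat\Phi(\omega)s_b(\omega)^{2\tau}\le4^\tau C_\Phi(\|b\|^{-1}+\|\omega\|)^{-2\tau}$. This yields
\begin{equation}
\label{eq:moment}
\int s_b^{2\tau}\dd\mu_\alpha\le C_2\|b\|^{2\tau-d},\qquad C_2:=(2\pi)^{-d/2}4^\tau C_\Phi C_1 .
\end{equation}

Put $p:=\max(1,\tau)$, so that $s_b^{2p}\le s_b^{2\tau}$. By Eq.~\eqref{eq:defect}, H\"older's inequality and Eq.~\eqref{eq:moment},
\begin{equation}
\label{eq:holder}
0<R-R_b=2\int s_b^2\dd\mu_\alpha\le2R^{1-1/p}\bigl(C_2\|b\|^{2\tau-d}\bigr)^{1/p}.
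\end{equation}
The first inequality is strict because $s_b>0$ almost everywhere and $\mu_\alpha$ is absolutely continuous with mass $R>0$. Choose $c\in(0,1]$ with $C_2c^{2\tau-d}\le8^{-p}\min(c_2,1)$. For $\|b\|<c\,q_X$, Eq.~\eqref{eq:mass} gives
\[
C_2\|b\|^{2\tau-d}\le8^{-p}\min\bigl(R,\;q_X^{2\tau-d}\bigr).
\]
Inserted into Eq.~\eqref{eq:holder}, the first entry of the minimum proves Eq.~\eqref{eq:basic}. If $\tau\geq1$, then $p=\tau$ and the second entry proves Eq.~\eqref{eq:refined}.
\end{proof}

For $\tau\ge1$, Eq.~\eqref{eq:holder} says somewhat more than Eq.~\eqref{eq:refined}: its error term involves $\|b\|$ in place of $q_X$ and thus vanishes with the shift.

\begin{rem}
The auxiliary result \cite[Proposition 2]{WI25} also records how small the shift should be for $R_b\ge(1-\varepsilon)R$, $\varepsilon\in(0,1)$. This rate is not part of the theorem, but it too follows from Proposition~\ref{prop:weight}. For $0<h\le q_X$, distinguishing $\|\omega\|\le1/h$ from $\|\omega\|>1/h$ as in \cite{WI25} gives $\hat\Phi s_b^2\le(\|b\|/h)^2\hat\Phi+4^\tau C_\Phi(h^{-1}+\|\omega\|)^{-2\tau}$. Hence
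\[
R-R_b\le2(\|b\|/h)^2R+2C_2h^{2\tau-d}.
\]
By Eq.~\eqref{eq:mass} this is at most $\varepsilon R$ if $h$ is a small fixed multiple of $\varepsilon^{1/(2\tau-d)}q_X$ and $\|b\|\le\sqrt\varepsilon\,h/2$, which is the rate given there.
\end{rem}

Apart from \cite{WI25}, the closest argument we know is the proof of the spectral alignment theorem \cite[Theorem 9]{WI24}, which compares kernels of different smoothness. It also combines H\"older's inequality with Eq.~\eqref{eq:mass}, but does so on a ball of frequencies, by means of the localization estimate and the Ingham-type inequality. One could deduce Eq.~\eqref{eq:basic} from that theorem through $\sin^2t\le|t|^{2\sigma}$ with small $\sigma>0$, at the price of importing both tools. What makes them unnecessary here, and delivers Eq.~\eqref{eq:refined} at the same time, is the choice of the power $2\tau$ and of the scale $h=\|b\|$ in Eq.~\eqref{eq:moment}.

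\section{Stability bounds for convolutional kernels}
\label{sec:conv}

We turn to the kernel $k^*$. For $\|\alpha\|=1$ and $f:=\sum_j\alpha_jk(\cdot,x_j)$, the definitions give
\begin{equation}
\label{eq:f}
R^*=\int_\Omega f(y)^2\dd y,\qquad R_b=\sum_{i=1}^n\alpha_if(x_i+b).
\end{equation}
As in \cite[Section 4]{QSW93} and \cite{WI25}, we restrict the integral to neighbourhoods of the points. Integrating directly over the shift replaces the quadrature and pigeonhole steps of \cite{WI25}.

\begin{theorem}[Main result 2]
\label{th:conv}
Let $\Omega\subset\R^d$ be a bounded domain and let $k$ satisfy Eq.~\eqref{eq:decay} with $\tau>d/2$. There is a constant $c^*=c^*_{\tau,d,k,\Omega}>0$ such that for every set $X\subset\Omega$ of $n\ge2$ distinct points and all $0\ne\alpha\in\R^n$,
\[
R^*\ge c^*q^dR^2,\qquad q:=\min(\operatorname{dist}(X,\partial\Omega),q_X).
\]
\end{theorem}

\begin{proof}
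Let $\|\alpha\|=1$ and take $c$ from Theorem~\ref{th:main}. The balls $B_{cq}(x_i)$ are disjoint and lie in $\Omega$. By Eq.~\eqref{eq:f}, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:basic},
\[
R^*\ge\int_{B_{cq}(0)}\sum_{i=1}^nf(x_i+b)^2\dd b\ge\int_{B_{cq}(0)}R_b^2\dd b\ge\frac9{16}\,|B_1(0)|\,c^dq^dR^2 .\qedhere
\]
\end{proof}

Theorem~\ref{th:conv} is narrower than the wording of \cite[Theorem 4]{WI25}, which omits Eq.~\eqref{eq:decay} and asserts a constant depending only on $d$. In that generality the statement is false, and Section~\ref{sec:examples} gives a counterexample for each of the two points. The proof in \cite{WI25} invokes the spectral equivalence, and so uses Eq.~\eqref{eq:decay}. It does so for a shift in $B_q(0)$, and shrinking this ball to the admissible size produces the factor $c^d$ above. The consequences drawn in \cite[Corollaries 5 and 7]{WI25} remain valid:

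\begin{cor}
\label{cor:cond}
In the setting of Theorem~\ref{th:conv} there are $c_3,C_3>0$, depending only on $\tau,d,k,\Omega$, with
\[
\lambda_{\min}(k^*(X,X))\ge c^*q^d\lambda_{\min}(k(X,X))^2\ge c_3\,q^{4\tau-d},\qquad
\operatorname{cond}(k^*(X,X))\le C_3\,q^{-4\tau}.
\]
\end{cor}

\begin{proof}
The eigenvalue bounds follow from Theorem~\ref{th:conv}, Eq.~\eqref{eq:mass} and $q\le q_X$. The largest eigenvalue is at most the trace, which is at most $n|\Omega|\Phi(0)^2$. Finally $n\le(2D/q_X)^d\le(2D/q)^d$, since the disjoint balls $B_{q_X}(x_i)$ lie in $B_{2D}(x_1)$.
\end{proof}

Wenzel and Iske conjectured in \cite[Remark 6]{WI25} that the eigenvalue bound does not depend on $\operatorname{dist}(X,\partial\Omega)$ if $\Omega$ satisfies an \emph{interior cone condition}. This means that there are $r>0$ and $\theta\in(0,\pi/2)$ such that every $x\in\Omega$ has a unit vector $\xi$ with $x+r\,\Gamma(\xi,\theta)\subset\Omega$, where
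\[
\Gamma(\xi,\theta):=\{ty:\ \|y\|=1,\ y^\top\xi\ge\cos\theta,\ 0\le t<1\}.
\]
Eq.~\eqref{eq:moment} settles this as well, because it controls finite differences of order $\lceil\tau\rceil$.

\begin{prop}
\label{prop:cone}
In the setting of Theorem~\ref{th:conv}, assume in addition that $\Omega$ satisfies an interior cone condition. Then Theorem~\ref{th:conv} and Corollary~\ref{cor:cond} hold with $q_X$ in place of $q$, with constants depending only on $\tau,d,k,\Omega$.
\end{prop}

\begin{proof}
Let $\|\alpha\|=1$. Fix unit vectors $\xi_1,\dots,\xi_J$ such that every unit vector is within the angle $\theta/2$ of one of them. The cones $\Gamma_\nu:=\Gamma(\xi_\nu,\theta/2)$ have a common volume $\gamma>0$. Assign to each index $i$ one $\nu$ with $x_i+r\Gamma_\nu\subset\Omega$. Since $R=\sum_i\alpha_if(x_i)$, one of the resulting index classes $I$, with cone $\Gamma$, satisfies
\[
F(0)\ge R/J,\qquad\text{where } F(b):=\sum_{i\in I}\alpha_if(x_i+b)=\langle k(X+b,X)\alpha,\beta\rangle .
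\]
Here $\beta$ equals $\alpha$ on $I$ and vanishes elsewhere, so $0<\|\beta\|\le1$.

Let $m:=\lceil\tau\rceil$ and fix $\delta>0$ with $m\delta\le\min(1,r/D)$ and $2^m(C_2\delta^{2\tau-d}/c_2)^{1/2}\le1/(2J)$. Forming the $m$-th difference of $F$ replaces $e^{\ii\omega^\top b}$ in Eq.~\eqref{eq:inversion} by $(1-e^{\ii\omega^\top b})^m$, whose modulus is $(2s_b)^m\le2^ms_b^\tau$. For $0<\|b\|\le\delta q_X$, the Cauchy--Schwarz inequality, Eq.~\eqref{eq:moment} for $\beta/\|\beta\|$ and Eq.~\eqref{eq:mass} therefore give
\[
\Bigl|\sum_{\ell=0}^m(-1)^\ell\binom m\ell F(\ell b)\Bigr|
\le2^m\Bigl(R\int s_b^{2\tau}\dd\mu_\beta\Bigr)^{1/2}
\le2^m\bigl(R\,C_2\|b\|^{2\tau-d}\bigr)^{1/2}\le\frac R{2J}.
\]
As $F(0)\ge R/J$, some $\ell\in\{1,\dots,m\}$ has $|F(\ell b)|\ge R/(2^{m+1}J)$. Consequently
\[
\frac{R^2}{4^{m+1}J^2}\le\sum_{\ell=1}^mF(\ell b)^2\le\sum_{\ell=1}^m\sum_{i\in I}f(x_i+\ell b)^2 .
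\]
Integrate over $b\in\delta q_X\Gamma$. For each $\ell$ the sets $x_i+\ell\delta q_X\Gamma$, $i\in I$, are disjoint and lie in $\Omega$, because $\ell\delta q_X\le\min(q_X,r)$. Thus
\[
\frac{\gamma\,\delta^d}{4^{m+1}J^2}\,q_X^dR^2\le\sum_{\ell=1}^m\ell^{-d}\int_\Omega f(y)^2\dd y\le mR^* .
\]
The proof of Corollary~\ref{cor:cond} now applies with $q_X$ in place of $q$.
\end{proof}

For Lipschitz domains, the eigenvalue bound of order $q_X^{4\tau-d}$ already follows from Eq.~\eqref{eq:mass} and the Bernstein inequality of Sun and Ling \cite{SL25}, in the form of \cite[Proposition 9]{Wenzel26}. In our notation that inequality reads $R\le Cq_X^{-2\tau}R^*$. Conversely, it is a consequence of Proposition~\ref{prop:cone} and Eq.~\eqref{eq:mass}.

\section{Examples}
\label{sec:examples}

Two examples justify the formulation of Theorem~\ref{th:conv}. In both, $\Omega=(-1,1)$ and $X=\{-t,t\}$ with $0<t\le1/2$, so that $q=t$. We use $e_N(x):=e^{-N|x|}$, which satisfies Eq.~\eqref{eq:decay} with $\tau=1$ and has $\|e_N\|_{L^2(\R)}^2=1/N$ and $\|e_N'\|_{L^2(\R)}^2=N$.

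\subsection{The constant depends on the kernel}

Take $\Phi=e_N$, $t=1/2$ and $\alpha=(1,0)^\top$. Then $R=1$ and $R^*\le1/N$, so $R^*/(qR^2)\le2/N\to0$ as $N\to\infty$. Hence $c^*$ cannot be chosen in terms of $d$, $\tau$ and $\Omega$ alone.

\subsection{Translation invariance alone is not enough}

Take $\Phi=\sum_{j\ge1}2^{-j}e_{N_j}$ with $N_j:=16^{j^2}$. This function is continuous, integrable and strictly positive definite. For $m\ge2$ let $t:=(N_{m-1}N_m)^{-1/2}$ and $\alpha:=(1,-1)^\top/\sqrt2$. Then $tN_m=4^{2m-1}$ and
\[
R=\Phi(0)-\Phi(2t)\ge2^{-m}(1-e^{-2tN_m})\ge2^{-m-1}.
\]
Considering $j<m$ and $j\ge m$ separately, we find for all $j$
\[
\|e_{N_j}(\cdot+t)-e_{N_j}(\cdot-t)\|_{L^2(\R)}\le\min\bigl(2tN_j^{1/2},\,2N_j^{-1/2}\bigr)\le2N_m^{-1/2}.
\]
Hence $R^*\le2/N_m$ and $R^*/(qR^2)\le32\cdot4^{-m}\to0$. So Eq.~\eqref{eq:decay} cannot simply be dropped from Theorem~\ref{th:conv}, even if the constant may depend on the kernel.

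\section{Conclusion and outlook}
\label{sec:outlook}

For kernels of finite smoothness on bounded sets, the spectral equivalence of Wenzel and Iske follows from Proposition~\ref{prop:weight} at the scales $q_X$ and $\|b\|$, together with H\"older's inequality. The same two estimates give the stability bounds for convolutional kernels, and give them up to the boundary under an interior cone condition.

Eq.~\eqref{eq:defect} requires a common shift for all points. The question raised in \cite{WI25} about individual shifts $x_i+b_i$ is not addressed here.

\begin{thebibliography}{99}

\bibitem{AKMW24}
S.~Avesani, R.~Kempf, M.~Multerer, and H.~Wendland.
Multiscale scattered data analysis in samplet coordinates.
arXiv:2409.14791, 2024.

\bibitem{FGN06}
R.~Furrer, M.~G. Genton, and D.~Nychka.
Covariance tapering for interpolation of large spatial datasets.
\emph{J. Comput. Graph. Statist.}, 15(3):502--523, 2006.

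\bibitem{Gro01}
K.~Gr\"ochenig.
\emph{Foundations of Time-Frequency Analysis}.
Birkh\"auser, 2001.

\bibitem{Ing36}
A.~E. Ingham.
Some trigonometrical inequalities with applications to the theory of series.
\emph{Math. Z.}, 41:367--379, 1936.

\bibitem{NW91}
F.~J. Narcowich and J.~D. Ward.
Norms of inverses and condition numbers for matrices associated with scattered data.
\emph{J. Approx. Theory}, 64(1):69--94, 1991.

\bibitem{NWW06}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland.
Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions.
\emph{Constr. Approx.}, 24(2):175--186, 2006.

\bibitem{QSW93}
E.~Quak, N.~Sivakumar, and J.~D. Ward.
Least squares approximation by radial functions.
\emph{SIAM J. Math. Anal.}, 24(4):1043--1066, 1993.

\bibitem{Sch95}
R.~Schaback.
Error estimates and condition numbers for radial basis function interpolation.
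\emph{Adv. Comput. Math.}, 3(3):251--264, 1995.

\bibitem{SW93}
N.~Sivakumar and J.~D. Ward.
On the least squares fit by radial functions to multidimensional scattered data.
\emph{Numer. Math.}, 65(1):219--243, 1993.

\bibitem{SL25}
Z.~Sun and L.~Ling.
Inverse inequalities for kernel-based approximation on bounded domains and Riemannian manifolds.
arXiv:2508.05376, 2025.

\bibitem{Wen05}
H.~Wendland.
\emph{Scattered Data Approximation}.
Cambridge University Press, 2005.

\bibitem{Wen10}
H.~Wendland.
Multiscale analysis in Sobolev spaces on bounded domains.
\emph{Numer. Math.}, 116(3):493--517, 2010.

\bibitem{Wenzel26}
T.~Wenzel.
Sharp inverse statements for kernel approximation: Superconvergence and saturation.
arXiv:2601.01808, 2026.

\bibitem{WI24}
T.~Wenzel and A.~Iske.
Spectral alignment of kernel matrices and applications.
arXiv:2409.04263, version of August 2025.

\bibitem{WI25}
T.~Wenzel and A.~Iske.
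Spectral equivalence of unsymmetric kernel matrices and applications.
arXiv:2509.24561, 2025.

\end{thebibliography}

\end{document}
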